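# Selecting the number of factors in panel data models with more predictors than periods: consistency and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the number of unobservable factors can be selected consistently in a panel with $N$ units, $T$ periods and $m$ predictors per unit, at most $s$ of which have nonzero, unit-specific slopes. Let $\ell=\log(Nm)$, let $\rho$ measure the common component of the predictors, and normalize strong factors to have strength of order one. Define
$$\psi=\frac1N+\frac1T+\Big(\rho^2+\frac{\ell}{T}\Big)\Big(\frac{s^2\ell}{T}+\frac sN\Big).$$
Assume sub-Gaussian errors, bounded slope vectors, a bounded number of factors and sparse eigenvalue conditions. Then an information criterion that uses bounds on $s$ and $\rho$ selects the true number whenever every factor is stronger than a constant multiple of $\psi$. For a Gaussian one-factor design with $m\ge\max\{T^3,N\}$ and $2\le s\le T/\ell^2$, no procedure is uniformly consistent below a constant multiple of $\psi$. In that design, with $\rho>0$ fixed and $\sqrt T/N\to0$, strong factors can therefore be counted uniformly consistently if and only if $s^2\log m/T\to0$. The slopes remain estimable for much larger $s$. We also give a lower bound for arbitrary designs with independent normal errors of known variance.

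**Key words:** factor models, information criterion, heterogeneous coefficients, endogeneity, weak factors, minimax lower bound

## 1 Introduction

Panel regressions with many candidate predictors and unobservable common factors are widely used. Each unit responds to a few predictors, and the factors account for the remaining comovement. The factors may be correlated with the predictors, so one must decide how much of the comovement belongs to each. This paper studies that decision in the model
$$y_i=X_i\beta_i+F\lambda_i+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$
where $y_i$ is $T\times1$, $X_i$ is $T\times m$, $\beta_i$ has at most $s$ nonzero elements, and $F$ is $T\times r$. The number of factors $r$ is unknown, and $m$ may exceed $T$.

For example, let $y_{it}$ be the return on asset $i$, and let $X_i$ contain a long list of characteristics of that asset. The characteristics themselves move with the business cycle. The statement $r=0$ says that a few of them explain the comovement of returns, while $r\ge1$ says that a source of common risk is missing from the list.

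Without predictors, the criteria of Bai and Ng (2002) are consistent for strong factors when the penalty per factor tends to zero more slowly than $1/N+1/T$. See Onatski (2010) and Cai et al. (2015) for weaker factors. Pesaran (2006) and Bai (2009) include a fixed number of predictors, and Lu and Su (2016) a slowly growing number with common slopes. For model (1), Ando and Bai (2018) propose a panel information criterion that keeps the Bai–Ng condition on the factor penalty. Their consistency theory assumes strong factors and lets $m$ grow more slowly than $\sqrt T$. They leave the case $m>T$ open.

Later work gives sufficient conditions for recovering factors alongside high-dimensional regressions. Examples are Vogt et al. (2022) for common slopes, Bing et al. (2022) for multivariate regression, Miao et al. (2023) for vector autoregressions, and Fan et al. (2023) for factors extracted from residuals. We know of no matching necessary and sufficient condition for selecting $r$ in (1).

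Our first contribution is a criterion that allows $m>T$, weak factors, and arbitrary correlation between the factors and the predictors. Under sub-Gaussian errors, bounded slope vectors and sparse eigenvalue conditions, it is consistent once the Bai–Ng quantity $1/N+1/T$ is replaced by
$$\psi=\frac1N+\frac1T+\Big(\rho^2+\frac{\ell}{T}\Big)\Big(\frac{s^2\ell}{T}+\frac sN\Big),\qquad \ell=\log(Nm).\tag{2}$$
Here $\rho$ bounds the size of the common component of each predictor.

Our second contribution is to show that $\psi$ is the exact order of the threshold, including its logarithms. We prove this for a Gaussian one-factor design with $m\ge\max\{T^3,N\}$ and $2\le s\le T/\ell^2$. The term $\rho^2s^2\ell/T$ does not decrease with $N$. When $\rho>0$ is fixed and $s$ is of order $\sqrt{T/\ell}$ or larger, even a strong factor can be indistinguishable from no factor.

The reason is as follows. When $m>T$, a factor is typically an exact linear combination of the predictors, with many tiny coefficients. Sparsity appears to exclude such a combination. However, a dense vector with a small $\ell_1$ norm is the mean of a random sparse vector, and the fluctuation around that mean can be hidden in the errors.

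Our third contribution shows that this mechanism also operates under independent normal errors of known variance. The resulting lower bound holds for every design. In the Gaussian design it recovers the $s^2$ term of (2), up to logarithms, as soon as $m\ge4T$, provided $s\ge2\log_2N$ and $s\log(Ns)=o(T)$.

Several ingredients are borrowed. Removing the common component of the predictors follows Pesaran (2006), Kneip and Sarda (2011) and Vogt et al. (2022). Kneip and Sarda also note that a factor effect resembles a dense regression. Sampling a sparse vector from a dense one is Maurey's method (Pisier, 1981). Moment matching follows Lepski et al. (1999) and Cai and Low (2011), and the closest analogue of Theorem 3 is the sequence-model bound of Kotekal and Gao (2024) for the location of a null distribution. The rates $s\sqrt{\ell/T}$ and $s\ell/T$, whose squares enter (2), appear in Cai and Guo (2017) for linear functionals in a single regression with random design. Here they are shown to govern the selection of unknown factors, conditionally on the design and after pooling $N$ regressions.

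*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_{op}$ for the spectral norm, and $d_k(\cdot)$ for the $k$-th largest singular value. The $j$-th column of $X_i$ is $x_{ij}$. Put $Y=(y_1,\dots,y_N)$, $\mathcal E=(\varepsilon_1,\dots,\varepsilon_N)$ and $L=(F\lambda_1,\dots,F\lambda_N)$. The vector of ones is $\mathbf 1$, and TV is total variation distance. Throughout, $N,T,m\ge2$ and $s\ge1$. Limits are taken as $N,T\to\infty$.

Section 2 gives the assumptions and the estimator. Sections 3, 4 and 5 present the three main results, and Section 6 concludes. All proofs are in the appendix.

## 2 Panel data model with many predictors

We condition on the predictors, the factors and the loadings. The slopes are fixed parameters, so their relation to the predictors is unrestricted.

### 2.1 Assumptions

The constants $\sigma,R,\kappa>0$ and $k_{\max},q\ge1$ are fixed. The quantities $m$, $s$, $\rho$ and $\theta$ may vary with $N$ and $T$.

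**Assumption A1: Error terms**

For every $T\times N$ matrix $H$, $E\exp\{\mathrm{tr}(H'\mathcal E)\}\le\exp(\sigma^2\|H\|^2/2)$.

**Assumption A2: Slope coefficients**

Each $\beta_i$ has at most $s$ nonzero elements, and $\|\beta_i\|\le R$.

**Assumption A3: Factor strength**

The rank $r$ of $L$ is at most $k_{\max}$. If $r\ge1$, then $d_r(L)^2/(NT)\ge\theta$.

**Assumption A4: Predictors**

We have $\ell\le T$. There are an orthogonal projection $P$ of rank at most $q$, computed from the predictors, and a decomposition $X_i=U_i+V_i$ with the following properties.

(1) $PU_i=U_i$, and every column of $U_i$ has norm at most $\rho\sqrt T$.

(2) For all $b_1,\dots,b_N\in\mathbb R^m$,
$$\Big\|\sum_iV_ib_i\Big\|\le\kappa\sqrt T\Big(\sum_i\|b_i\|^2\Big)^{1/2}+\kappa\sqrt\ell\sum_i\|b_i\|_1 .$$

(3) For all $i$ and $b\in\mathbb R^m$, $\ \|V_ib\|\ge\kappa^{-1}\sqrt T\|b\|-\kappa\sqrt\ell\,\|b\|_1$.

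**Remark 1** Assumption A1 allows heteroskedasticity and weak serial and cross-sectional dependence. For example, it holds for centered normal errors whose covariance matrix has eigenvalues at most $\sigma^2$. It requires lighter tails than the moment condition of Ando and Bai (2018). In Assumption A3, strong factors correspond to a fixed $\theta>0$. The factors and loadings are otherwise arbitrary. Assumption A4 imposes sparse eigenvalue conditions on the idiosyncratic parts $V_i$, which need not be observed. It is intended for unit-specific predictors.

The next result verifies Assumption A4 when the predictors follow a factor model of any strength.

**Proposition 1** *Let $X=(X_1,\dots,X_N)=G\Gamma'+V^0$, where $G$ and $\Gamma$ are nonrandom with at most $q$ columns and $V^0$ has independent $N(0,1)$ elements. Suppose that the columns of $G\Gamma'$ have norm at most $\rho\sqrt T$, and that the projection onto the column space of $\Gamma$ has diagonal elements at most $C_\Gamma\ell/(Nm)$ for a constant $C_\Gamma$. Let $Nm\ge T$ and $\ell=o(T)$, and let $P$ project onto the $q$ leading left singular vectors of $X$. Then Assumption A4 holds with probability tending to one, with $\kappa=24+6\sqrt{C_\Gamma}$.*

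### 2.2 Estimation procedure

Let $M=I_T-P$ and $\mathcal C=\{b\in\mathbb R^m:\|b\|\le R,\ \|b\|_1\le R\sqrt s\}$.

**Estimation algorithm**

Step 1. Let $\tilde L=(\tilde l_1,\dots,\tilde l_N)$ be the singular value decomposition of $MY$ truncated at rank $k_{\max}$.

Step 2. For each $i$, let $\tilde\beta_i$ minimize $\|My_i-\tilde l_i-MX_ib\|^2+T\tau\|b\|_1$ over $b\in\mathcal C$.

Step 3. Obtain $\hat\beta_i$ by keeping the $s$ elements of $\tilde\beta_i$ that are largest in absolute value and setting the others to zero.

Step 4. Let $W=(y_1-X_1\hat\beta_1,\dots,y_N-X_N\hat\beta_N)$. For each $k$, let $\hat F(k)\hat\Lambda(k)'$ be the singular value decomposition of $W$ truncated at rank $k$.

We estimate the mean $\mu_i=X_i\beta_i+F\lambda_i$ by $\hat\mu_i=Py_i+\tilde l_i+MX_i\tilde\beta_i$.

**Remark 2** The algorithm uses only principal components and $N$ convex programs, with no alternation between them. Step 4 returns to the unprojected data because a true factor may lie in the range of $P$. The number of factors in the predictors does not reveal $r$, since those factors may affect $y_i$ only through $X_i\beta_i$.

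## 3 Main result 1: consistent selection above the threshold

Let $\hat r$ minimize
$$\mathrm{PIC}(k)=\frac1{NT}\sum_{i=1}^N\big\|y_i-X_i\hat\beta_i-\hat F(k)\hat\lambda_i(k)\big\|^2+k\,h_{NT},\qquad 0\le k\le k_{\max}.\tag{3}$$

**Theorem 1** *Suppose that Assumptions A1–A4 hold, and let $\tau=c_\tau\sqrt{\ell/T}$ for a constant $c_\tau\ge8\sigma\kappa$. There is a constant $C_0$, depending only on $(\sigma,R,\kappa,k_{\max},q,c_\tau)$, such that the following hold with probability at least $1-e^{-(N+T)}-2/(Nm)$.*

*(a) If $C_0\psi<h_{NT}\le\theta/4$, then $\hat r=r$.*

*(b) Whatever the value of $\theta$,*
$$\frac1N\sum_{i=1}^N\|\hat\beta_i-\beta_i\|^2+\frac1{NT}\sum_{i=1}^N\|\hat\mu_i-\mu_i\|^2\le C_0\Big(\frac{s\ell}T+\frac1N\Big).$$

**Remark 3** For strong factors, it suffices that $h_{NT}\to0$ and $h_{NT}/\psi\to\infty$. When $\psi\to0$, one choice is $h_{NT}=\sqrt\psi$. The factor penalty of Ando and Bai (2018) is of order $(N+T)\log(NT)/(NT)$. This is of smaller order than $\psi$ when, for example, $\rho>0$ is fixed, $N,m\ge T$ and $s\to\infty$.

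## 4 Main result 2: the threshold cannot be improved

Given the predictors, let $\mathcal P(s,\theta)$ be the set of all specifications of the slopes, the matrix $L$ and the error distribution that satisfy Assumptions A1–A3. For any selection rule $\check r$, define
$$\mathrm{Err}(\check r;s,\theta)=\sup_{\mathcal P(s,\theta)}\Pr(\check r\ne r).$$
We study the Gaussian one-factor design
$$x_{ij}=\rho g+v_{ij},\qquad \|g\|^2=T,\quad 0\le\rho\le1,\tag{4}$$
where $g$ is nonrandom and the $v_{ij}$ are independent $N(0,I_T)$ vectors. The rule may know $g$, $\rho$, $s$, $\theta$, $\sigma$ and $R$. Under the conditions of the next theorem, Proposition 1 applies to (4), and hence so does Theorem 1.

**Theorem 2** *Consider design (4) with $m\ge\max\{T^3,N\}$ and $2\le s\le T/\ell^2$. There is a constant $c_0>0$, depending only on $\sigma$ and $R$, such that the following holds with probability tending to one over the predictors. For every $\theta\le c_0\psi$, there are two mixtures of specifications in $\mathcal P(s,\theta)$ that give $Y$ the same distribution. In the first, $r=0$. In the second, $r=1$ and all slopes are zero. Consequently, $\mathrm{Err}(\check r;s,\theta)\ge1/2$ for every rule $\check r$.*

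Theorems 1 and 2 determine the threshold up to a constant factor. For strong factors they give the following dichotomy.

**Corollary 1** *In the setting of Theorem 2, let $\rho$ be bounded away from zero and let $\sqrt T/N\to0$. If $s^2\log m/T\to0$, then the rule of Theorem 1 with $h_{NT}=\sqrt\psi$ satisfies $\mathrm{Err}(\hat r;s,\theta)\to0$ in probability for every fixed $\theta>0$. Otherwise, there is a fixed $\theta>0$ for which no rule has this property.*

**Remark 4** Endogeneity changes the answer. In the setting of Theorem 2 with $N\ge T$, we obtain the following.

| Predictors | Order of the threshold | Strong factors can be counted |
|---|---|---|
| $\rho=0$ | $1/T+(s\ell/T)^2$ | for all $s\le T/\ell^2$ |
| $\rho>0$ fixed | $s^2\ell/T$ | exactly when $s=o(\sqrt{T/\ell})$ |

In both rows, Theorem 1(b) gives consistent estimates of the slopes and the mean for all $s\le T/\ell^2$. Estimating the model consistently is therefore strictly easier than counting its strong factors when $\rho>0$ is fixed.

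**Remark 5** A bound on $s$ cannot be dispensed with. Suppose that a rule reports a factor with probability at most $\alpha$ in every $s$-sparse model without factors. By Theorem 2, there is a model with a factor of strength at least $c_0\psi$, and with no relevant predictor at all, in which the rule reports a factor with probability at most $\alpha$.

These are statements about uniform consistency. The $s^2$ term arises from slopes of size $O(\sqrt{\ell/T})$, so it does not contradict results that keep the nonzero slopes away from zero. We impose no such restriction, and we make no claim about recovering the set of relevant predictors.

## 5 Main result 3: independent normal errors

The proof of Theorem 2 uses dependent, non-normal errors whose distribution depends on the predictors. We now show that the $s^2$ term persists, up to logarithms, when the error distribution is normal and completely known. The next theorem allows any design, including predictors that are common to all units.

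**Theorem 3** *Let the $X_i$ be arbitrary matrices with nonzero columns, and let the errors be independent $N(0,\sigma^2)$. Put $K=\lceil2\log_2(Ns)\rceil$. Let $L=(X_1a_1,\dots,X_Na_N)$, where the vectors $a_i$ need not be sparse but satisfy*
$$\sum_{j=1}^m\|x_{ij}\|\,|a_{ij}|\le\frac{\sigma s}{32\sqrt K},\qquad i=1,\dots,N.\tag{5}$$
*Then there are two distributions $\Pi_0$ and $\Pi_1$ for $(\beta_1,\dots,\beta_N)$ with the following properties. Under both, every $\beta_i$ has at most $s$ nonzero elements, and $|\beta_{ij}|\le|a_{ij}|+\sigma\sqrt K/(4\|x_{ij}\|)$. If $Q_0$ is the law of $Y$ under $\Pi_0$ without factors, and $Q_1$ is its law under $\Pi_1$ with factor component $L$, then*
$$\mathrm{TV}(Q_0,Q_1)\le\frac1{Ns}+N2^{1-s}.$$

Thus, when $s\ge2\log_2N$, a factor component satisfying (5) cannot be detected even if its factors and loadings are specified in advance.

**Corollary 2** *Consider design (4) with $m\ge4T$, $s\ge2\log_2N$ and $s\log(Ns)=o(T)$. There is an absolute constant $c>0$ such that, with probability tending to one over the predictors, $\mathrm{Err}(\check r;s,\theta)\ge1/2-o(1)$ for every rule $\check r$ whenever*
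$$\theta\le c\,\sigma^2\Big(\rho^2+\frac1T\Big)\frac{s^2}{T\log(Ns)}.$$
*This remains true if the errors are known to be independent $N(0,\sigma^2)$.*

For example, let $m=4T$, $s=\lfloor T^{0.6}\rfloor$ and $\rho=1$. Then a strong factor can be undetectable for $N$ equal to any fixed positive power of $T$.

So far the least favorable slopes have depended on the realized predictors. When $m$ is very large, this can also be avoided. The following result applies the likelihood ratio calculation of Ingster et al. (2010) and Cai and Guo (2017).

**Proposition 2** *Regard design (4) as random, with $\rho>0$, $m\ge(Ns^2)^2$ and $s\log m=o(T)$. The joint laws of $(Y,X)$ in the following two models are at total variation distance $o(1)$. The first has no factor, suitably chosen random slopes that satisfy Assumption A2 and are independent of the predictors, and independent normal errors with variance $\sigma^2(1-o(1))$. The second has zero slopes, one factor of strength $\sigma^2\rho^2s^2\log m/(8T)$, and independent $N(0,\sigma^2)$ errors.*

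## 6 Conclusion

With many predictors, the Bai–Ng quantity $1/N+1/T$ is replaced by $\psi$. A criterion computed from principal components and convex programs attains this threshold under Assumptions A1–A4. In the Gaussian design of Theorem 2, no procedure improves on it by more than a constant. When the predictors in that design share a strong common component, counting strong factors requires $s^2\log m=o(T)$, however accurately the slopes can be estimated on average.

We have not determined the exact logarithmic factors for $4T\le m<T^3$, or the exact threshold under normal errors of known variance. Heavy-tailed errors and lagged dependent variables are also outside our analysis.

## Appendix: Proofs

We use three standard facts.

(F1) If an $a\times b$ matrix with $a\ge b$ has independent $N(0,1)$ elements, then each of the events $d_1>\sqrt a+\sqrt b+t$ and $d_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

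(F2) Let $\|\xi\|_{\psi_2}=\inf\{t>0:E\exp(\xi^2/t^2)\le2\}$. For independent $\xi_l$ and real $z$,
$$E\exp\Big\{z\sum_l(\xi_l-E\xi_l)\Big\}\le\exp\Big(Cz^2\sum_l\|\xi_l\|_{\psi_2}^2\Big),$$
where $C$ is an absolute constant (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

(F3) A polynomial $p$ of degree at most $K$ satisfies $|p'(x)|\le K(A^2-x^2)^{-1/2}\max_{[-A,A]}|p|$ for $|x|<A$ (Bernstein's inequality; DeVore and Lorentz, 1993, Chapter 4).

### A.1 Proof of Proposition 1

Let $n_0=\lfloor T/(64\ell)\rfloor$, so that $n_0\ge T/(128\ell)$ for large $T$. Apply (F1) with $t=\sqrt T/4$ to each of the at most $e^{n_0\ell}$ sets of $n_0$ columns of $V^0$. With probability at least $1-2e^{-T/64}$,
$$\text{every set of at most }n_0\text{ columns of }V^0\text{ has all its singular values in }\big[\tfrac12\sqrt T,\tfrac32\sqrt T\big].\tag{6}$$

Given $b\in\mathbb R^{Nm}$, sort its elements by decreasing absolute value and split them into consecutive blocks $b_{(1)},b_{(2)},\dots$ of size $n_0$. Since $\|b_{(j+1)}\|\le\|b_{(j)}\|_1/\sqrt{n_0}$, we have $\sum_{j\ge2}\|b_{(j)}\|\le\|b\|_1/\sqrt{n_0}$. Applying (6) to each block gives
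$$\tfrac12\sqrt T\|b\|-24\sqrt\ell\,\|b\|_1\le\|V^0b\|\le2\sqrt T\|b\|+24\sqrt\ell\,\|b\|_1.\tag{7}$$

By (F1), $\|V^0\|_{op}\le3\sqrt{Nm}$ with probability tending to one. Because $G\Gamma'$ has rank at most $q$,
$$\|MG\Gamma'\|_{op}\le\|MX\|_{op}+\|V^0\|_{op}=d_{q+1}(X)+\|V^0\|_{op}\le6\sqrt{Nm}.$$
Let $P_\Gamma$ project onto the column space of $\Gamma$. Then $MG\Gamma'=MG\Gamma'P_\Gamma$, and each column of $P_\Gamma$ has squared norm at most $C_\Gamma\ell/(Nm)$. Hence each column of $MG\Gamma'$ has norm at most $6\sqrt{C_\Gamma\ell}$.

Take $(U_1,\dots,U_N)=PG\Gamma'$ and $(V_1,\dots,V_N)=V^0+MG\Gamma'$. Part (1) of Assumption A4 is immediate. Parts (2) and (3) follow from (7) and $\|MG\Gamma'b\|\le6\sqrt{C_\Gamma\ell}\,\|b\|_1$. ∎

### A.2 Proof of Theorem 1

In this proof, $C$ denotes constants depending only on the quantities listed in the theorem. Put $\Delta=Ns\ell+T$, so that $N+T\le\Delta$. For an array $b=(b_1,\dots,b_N)$, write $\mathcal V(b)=(V_1b_1,\dots,V_Nb_N)$, and define $\mathcal U(b)$ likewise.

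Apply Assumption A4(2) to $u_1b_1,\dots,u_Nb_N$, where $\sum_iu_i^2=1$. This gives
$$\|\mathcal V(b)\|_{op}\le\kappa\sqrt T\max_i\|b_i\|+\kappa\sqrt\ell\Big(\sum_i\|b_i\|_1^2\Big)^{1/2}.\tag{8}$$
In particular,
$$\|\mathcal V(b)\|_{op}^2\le C\Delta\quad\text{whenever all }b_i\in2\mathcal C.\tag{9}$$

*The errors.* The unit spheres of $\mathbb R^T$ and $\mathbb R^N$ have $1/4$-nets with at most $9^T$ and $9^N$ points, and $\|\mathcal E\|_{op}$ is at most twice the maximum of $u'\mathcal Ev$ over these nets. Also, $Mx_{ij}$ is a column of $MV_i$, so its norm is at most $2\kappa\sqrt T$. By Assumption A1 and union bounds,
$$\|\mathcal E\|_{op}\le6\sigma\sqrt{N+T},\qquad\max_{i,j}|x_{ij}'M\varepsilon_i|\le4\sigma\kappa\sqrt{T\ell}\le T\tau/2,\tag{10}$$
except with probability $e^{-(N+T)}+2/(Nm)$. We work on this event.

*Step 1 of the algorithm.* Since $MU_i=0$, we have $MY=ML+M\{\mathcal V(\beta)+\mathcal E\}$. The rank of $ML$ is at most $k_{\max}$, so $\|MY-\tilde L\|_{op}\le\|\mathcal V(\beta)+\mathcal E\|_{op}$. Thus $\Xi=ML-\tilde L$ has rank at most $2k_{\max}$ and spectral norm at most $2\|\mathcal V(\beta)+\mathcal E\|_{op}$. Each $\beta_i$ lies in $\mathcal C$. By (9) and (10), the columns $\xi_i$ of $\Xi$ therefore satisfy
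$$\sum_i\|\xi_i\|^2\le C\Delta.\tag{11}$$

*Step 2.* The response in this step is $MX_i\beta_i+M\varepsilon_i+\xi_i$. Let $\delta_i=\tilde\beta_i-\beta_i\in2\mathcal C$. Comparing the objective at $\tilde\beta_i$ and at $\beta_i$ gives
$$\|MX_i\delta_i\|^2\le2(M\varepsilon_i+\xi_i)'MX_i\delta_i+T\tau(\|\beta_i\|_1-\|\tilde\beta_i\|_1).$$
Sparsity of $\beta_i$ implies $\|\beta_i\|_1-\|\tilde\beta_i\|_1\le2\sqrt s\|\delta_i\|-\|\delta_i\|_1$. Using (10) and $2\xi_i'MX_i\delta_i\le2\|\xi_i\|^2+\|MX_i\delta_i\|^2/2$, we obtain
$$\|MX_i\delta_i\|^2\le4\|\xi_i\|^2+4c_\tau\sqrt{s\ell T}\,\|\delta_i\|.\tag{12}$$
By Assumption A4(3),
$$\kappa^{-1}\sqrt T\|\delta_i\|\le\|MX_i\delta_i\|+\|PV_i\delta_i\|+2\kappa R\sqrt{s\ell}.$$
Square this inequality, insert (12), and absorb the term linear in $\|\delta_i\|$. The result is
$$T\|\delta_i\|^2\le C\big(\|\xi_i\|^2+\|PV_i\delta_i\|^2+s\ell\big).$$
By (9), $\sum_i\|PV_i\delta_i\|^2\le q\|\mathcal V(\delta)\|_{op}^2\le C\Delta$. Summing over $i$ and using (11) gives the first bound below. The second then follows from (12) and the Cauchy–Schwarz inequality:
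$$T\sum_i\|\delta_i\|^2\le C\Delta,\qquad\sum_i\|MX_i\delta_i\|^2\le C\Delta.\tag{13}$$

*Step 3.* Let $\hat\delta_i=\hat\beta_i-\beta_i$. Since $\hat\beta_i$ is a closest $s$-sparse vector to $\tilde\beta_i$, we have $\|\hat\delta_i\|\le2\|\delta_i\|$. Moreover,
$$\hat\mu_i-\mu_i=P\varepsilon_i-\xi_i+MX_i\delta_i,\qquad\|P\mathcal E\|^2\le q\|\mathcal E\|_{op}^2.$$
Part (b) follows from (10), (11) and (13).

*Step 4.* The vector $\hat\delta_i$ has at most $2s$ nonzero elements and norm at most $2R$. Hence $\sum_i\|\hat\delta_i\|_1^2\le Cs\Delta/T$. Assumption A4(1) and (8) now give
$$\|\mathcal U(\hat\delta)\|^2\le\rho^2T\sum_i\|\hat\delta_i\|_1^2\le C\rho^2s\Delta,\qquad\|\mathcal V(\hat\delta)\|_{op}^2\le C(T+\ell s\Delta/T).$$
Since $W-L=\mathcal E-\mathcal U(\hat\delta)-\mathcal V(\hat\delta)$,
$$\|W-L\|_{op}^2\le C_0\{N+T+(\rho^2+\ell/T)s\Delta\}=C_0NT\psi.$$
Under the conditions of part (a), Weyl's inequality gives $d_k(W)^2/(NT)<h_{NT}$ for $k>r$. For $1\le k\le r$ it gives
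$$d_k(W)/\sqrt{NT}\ge\sqrt\theta-\sqrt{C_0\psi}>\sqrt{h_{NT}}.$$
Finally, $\mathrm{PIC}(k)-\mathrm{PIC}(k-1)=h_{NT}-d_k(W)^2/(NT)$, so $r$ is the unique minimizer. ∎

### A.3 Proof of Theorem 2 and Corollary 1

All statements below are for sufficiently large $N$ and $T$. Note that $\log m\le\ell\le2\log m$ and $\log N\le\ell\le\sqrt T$.

Fix a unit and suppress $i$. Put $\bar g=g/\sqrt T$ and $Z=(z_1,\dots,z_m)=X_i/\sqrt T$. Then
$$z_j=(\rho+\zeta_j/\sqrt T)\bar g+\bar v_j,\qquad\zeta_j=\bar g'v_{ij},\quad\bar v_j=(I_T-\bar g\bar g')v_{ij}/\sqrt T.\tag{14}$$
The $\zeta_j$ are independent $N(0,1)$ variables and are independent of the $\bar v_j$. Define
$$t_0=\tfrac12\sqrt{\log m},\qquad\bar\rho=\rho+t_0/\sqrt T,\qquad s'=\lfloor s/2\rfloor,\qquad n=\lfloor m^{1/2}\rfloor.$$
Then $\bar\rho^2\ge(\rho^2+\ell/T)/8$, $s'\ge s/3$, $sn\le m^{5/6}$ and $T/n\le2m^{-1/6}$.

**Properties of the design.** We use (6) and the following three properties.

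(i) At least $m^{5/6}$ indices satisfy $\zeta_j\ge t_0$. Indeed, $\Pr(\zeta_j\ge t_0)\ge2m^{-1/6}$, so by Chernoff's bound this fails with probability at most $\exp(-m^{5/6}/4)$. Using only the $\zeta_j$, choose disjoint sets $J_1,\dots,J_{s'}$, each containing $n$ such indices. For these indices, set $w_j=\bar\rho/(\rho+\zeta_j/\sqrt T)\in(0,1]$, so that
$$w_jz_j=\bar\rho\,\bar g+w_j\bar v_j.\tag{15}$$

(ii) The vector $v_*=n^{-1}\sum_{l\le s'}\sum_{j\in J_l}w_j\bar v_j$ satisfies $\|v_*\|\le2\sqrt{s'/n}$. Given the $\zeta_j$, it is centered normal with covariance at most $\{s'/(nT)\}I_T$. The failure probability is therefore at most $e^{-T/2}$.

(iii) The matrix $Z_0$ formed by the first $4T$ columns of $Z$ satisfies $d_T(Z_0)\ge1/2$. To see this, multiply $Z_0$ on the right by an orthonormal basis of $\mathbf 1^\perp$. This cannot increase $d_T$, and it produces a $T\times(4T-1)$ matrix of independent $N(0,1/T)$ elements. By (F1), the failure probability is at most $e^{-T/32}$.

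By a union bound, (6) and (i)–(iii) hold for all units with probability tending to one. Fix such a design. Because $s\ell\le T$,
$$\psi\le5\max\Big\{\frac1T,\ \frac1N,\ \frac{\rho^2s}N,\ \Big(\rho^2+\frac\ell T\Big)\frac{s^2\ell}T\Big\}.$$
It therefore suffices to construct, for each of these four terms, two mixtures as in the theorem whose factor has strength at least a constant multiple of that term. Let $\mathcal E^0$ have independent $N(0,\sigma^2/2)$ elements, independent of all other draws.

**The terms $1/T$ and $1/N$.** Let $\eta$ be a vector of independent random signs, of dimension $N$ or $T$, and take
$$L=\frac\sigma2\,\bar g\eta'\qquad\text{or}\qquad L=\frac{\sigma}{2\sqrt N}\,\eta\mathbf 1'.$$
The strengths are $\sigma^2/(4T)$ and $\sigma^2/(4N)$. The data $Y=L+\mathcal E^0$ arise from a mixture of one-factor models with zero slopes. In both cases $E\exp\{\mathrm{tr}(H'L)\}\le\exp(\sigma^2\|H\|^2/8)$, so $L+\mathcal E^0$ itself satisfies Assumption A1. The same data therefore arise from a model without factors.

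**The term $\rho^2s/N$.** Let $\beta_1$ equal $R/\sqrt s$ on $s$ indices of the first unit with $\zeta_j\ge t_0$, and let all other slopes be zero. Then
$$\|X_1\beta_1\|\ge\bar g'X_1\beta_1\ge R\rho\sqrt{sT}.$$
With errors $\mathcal E^0$, this model without factors coincides with the model that has zero slopes and $L=(X_1\beta_1,0,\dots,0)$. The strength of the latter is at least $R^2\rho^2s/N$.

**The main term.** By (ii) and (iii), there is a vector $e\in\mathbb R^m$, supported on the first $4T$ coordinates, such that
$$Ze=-v_*,\qquad\|e\|_1\le\sqrt{4T}\cdot2\|v_*\|\le8\sqrt{s'T/n}.$$
For $l=1,\dots,s'$, draw $j_l$ uniformly from $J_l$, and draw $k_l$ with $\Pr(k_l=j)=|e_j|/\|e\|_1$. All draws are independent, also across units. Let $\iota_j$ be the $j$-th coordinate vector, let $a^2=c_1\ell$ for a constant $c_1$ chosen below, and set
$$b=a\sum_{l=1}^{s'}w_{j_l}\iota_{j_l}+\frac{a\|e\|_1}{s'}\sum_{l=1}^{s'}\mathrm{sgn}(e_{k_l})\,\iota_{k_l},\qquad\beta_i=b/\sqrt T.$$
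The second sum is omitted if $e=0$. The vector $\beta_i$ has at most $s$ nonzero elements, and
$$\|\beta_i\|^2\le a^2(\sqrt{s'}+\|e\|_1)^2/T\le4c_1s\ell/T\le4c_1.$$
Thus Assumption A2 holds if $4c_1\le R^2$. By (15),
$$E[X_i\beta_i]=E[Zb]=a(s'\bar\rho\,\bar g+v_*)+aZe=as'\bar\rho\,\bar g.\tag{16}$$

We next show that $Zb-E[Zb]$ is an admissible error. Fix a unit vector $u\in\mathbb R^T$. By (15), $u'(Zb-E[Zb])/a$ is the sum of the centered versions of the independent variables
$$\xi_l=w_{j_l}u'\bar v_{j_l},\qquad\xi_l^*=(\|e\|_1/s')\,\mathrm{sgn}(e_{k_l})\,u'z_{k_l},\qquad l\le s'.$$
By (6), $\|z_j\|\le3$. Hence $\sum_l\|\xi_l^*\|_{\psi_2}^2\le C\|e\|_1^2/s'\le CT/n$, where $C$ now denotes absolute constants.

Also by (6), $\sum_{j\in S}(u'\bar v_j)^2\le9/4$ for every set $S$ of at most $n_0$ indices. This has two consequences. First, since $s'\le n_0$, the numbers $D_l=\max_{j\in J_l}|u'\bar v_j|$ satisfy $\sum_lD_l^2\le9/4$. Second, fewer than $n_0$ indices have $(u'\bar v_j)^2>9/(4n_0)$.

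Split $\xi_l$ into two parts according to whether $j_l$ is one of these indices. The first part is bounded by $D_l$ and is nonzero with probability at most $T/n$. By the definition of the norm, its squared $\psi_2$ norm is at most $D_l^2/\log(n/T)$. The second part is bounded by $3/(2\sqrt{n_0})$. Since $\log(n/T)\ge\ell/13$ and $s\le T/\ell^2$,
$$\sum_l\big(\|\xi_l\|_{\psi_2}^2+\|\xi_l^*\|_{\psi_2}^2\big)\le C\Big(\frac1\ell+\frac{s\ell}T+\frac Tn\Big)\le\frac C\ell.$$
This bound does not depend on $u$. By (F2), if $c_1/\sigma^2$ is below a small absolute constant, then
$$E\exp\{h'(Zb-E[Zb])\}\le\exp(\sigma^2\|h\|^2/4)\qquad\text{for all }h\in\mathbb R^T.$$

Independence across units now shows that the errors $\varepsilon_i^1=X_i\beta_i-E[X_i\beta_i]+\varepsilon_i^0$ satisfy Assumption A1. By (16),
$$X_i\beta_i+\varepsilon_i^0=as'\bar\rho\,\bar g+\varepsilon_i^1,\qquad i=1,\dots,N.$$
The left side is a mixture of sparse models without factors. The right side has zero slopes and one factor, with strength
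$$\frac{a^2s'^2\bar\rho^2}T\ge\frac{c_1}{72}\Big(\rho^2+\frac\ell T\Big)\frac{s^2\ell}T.$$

In each of the four cases, $\Pr(\check r\ne0)+\Pr(\check r\ne1)\ge1$ under the common law of $Y$. Some specification in one of the two mixtures thus has error probability at least $1/2$. This proves Theorem 2.

For Corollary 1, suppose that $s^2\log m/T\to0$. Then $s=o(\sqrt T)=o(N)$, so $\psi\to0$. Eventually $C_0\psi<\sqrt\psi\le\theta/4$, and Proposition 1 and Theorem 1 apply. Otherwise $\psi$ is bounded away from zero along a subsequence, and Theorem 2 applies there with a fixed $\theta>0$. ∎

### A.4 Proof of Theorem 3

**Lemma 1** *Let $K\ge2$ be an integer and let $A=\sqrt K/4$. For every real $b$ there are random variables $\xi^0$ and $\xi^1$, each bounded in absolute value by $A+|b|$ and nonzero with probability at most $4\sqrt K|b|$, such that, for an independent $\eta\sim N(0,1)$,*
$$\mathrm{TV}(\xi^0+\eta,\ b+\xi^1+\eta)\le6\sqrt K|b|\,2^{-K}.$$

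*Proof.* If $|b|>A/2$, take $\xi^0=b$ and $\xi^1=0$. This is allowed because $4\sqrt K|b|>1$.

Let $|b|\le A/2$. By (F3), every polynomial $p$ of degree at most $K$ satisfies
$$|p(b)-p(0)|\le(2K|b|/A)\max_{[-A,A]}|p|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-A,A]$, with total variation norm at most $2K|b|/A$, such that $\int p\,d\omega=p(b)-p(0)$ for all these polynomials. Taking $p=1$ shows that its positive and negative parts $\omega_+$ and $\omega_-$ have the same mass $w\le K|b|/A=4\sqrt K|b|$.

With $\delta_x$ the point mass at $x$, let
$$\xi^0\sim\frac{\delta_0+\omega_+}{1+w},\qquad b+\xi^1\sim\frac{\delta_b+\omega_-}{1+w}.$$
The claims about the ranges and the probabilities of being nonzero follow.

Let $m_j=E(\xi^0)^j-E(b+\xi^1)^j$. By construction, $m_j=0$ for $j\le K$. For larger $j$,
$$|m_j|\le|b|^j+2wA^j\le12\sqrt K|b|A^j.$$
Let $\varphi$ be the standard normal density and $H_j$ the Hermite polynomials, with $\int H_j^2\varphi=j!$. The densities of $\xi^0+\eta$ and $b+\xi^1+\eta$ differ by $\varphi\sum_jm_jH_j/j!$. For $j>K$, the bound $j!\ge(j/e)^j$ gives $A^j/\sqrt{j!}\le2^{-j}$. Hence the total variation distance is at most
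$$\tfrac12\sum_{j>K}|m_j|/\sqrt{j!}\le6\sqrt K|b|\,2^{-K}.\qquad∎$$

We now prove the theorem. Put $b_{ij}=\|x_{ij}\|a_{ij}/\sigma$ and $u_{ij}=x_{ij}/\|x_{ij}\|$. Apply Lemma 1 to each $b_{ij}$, drawing the variables $\xi_{ij}^0,\xi_{ij}^1$ independently over $(i,j)$. For $k=0,1$, set $\beta_{ij}^k=\sigma\xi_{ij}^k/\|x_{ij}\|$. These slopes obey the stated bound. With $\eta_i\sim N(0,I_T)$, the vector $y_i/\sigma$ in the two models is
$$\sum_j\xi_{ij}^0u_{ij}+\eta_i\qquad\text{and}\qquad\sum_j(b_{ij}+\xi_{ij}^1)u_{ij}+\eta_i.$$

Pass from the first model to the second by changing one pair $(i,j)$ at a time. At each change, all other terms are independent of the term being changed and of $\eta_i$, and they have the same law before and after. Adding them cannot increase total variation. The cost of the change is therefore at most
$$\mathrm{TV}\big(\xi_{ij}^0u_{ij}+\eta_i,\ (b_{ij}+\xi_{ij}^1)u_{ij}+\eta_i\big).$$
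The component of $\eta_i$ orthogonal to $u_{ij}$ is independent of $u_{ij}'\eta_i$, so this equals the one-dimensional distance in Lemma 1. The same error vector serves for every $j$, which is why no condition on the design is needed. By (5), the total cost is at most
$$\sum_{i,j}6\sqrt K|b_{ij}|2^{-K}\le Ns2^{-K}\le\frac1{Ns}.$$

In either model, the elements of $\beta_i$ are independent, and their probabilities of being nonzero sum to at most $s/8$. A union bound over sets of $s$ indices shows that $\beta_i$ has $s$ or more nonzero elements with probability at most $(s/8)^s/s!\le2^{-s}$. Let $\Pi_k$ be the law of $\beta^k$ conditioned on all units being $s$-sparse. Each conditioning changes the law by at most $N2^{-s}$ in total variation, and the theorem follows. ∎

### A.5 Proof of Corollary 2

Use the notation (14), restricted to the first $4T$ columns of a unit. Put $\gamma=\rho\mathbf 1+\zeta/\sqrt T\in\mathbb R^{4T}$. Let $P_0$ project onto the null space of $(\bar v_1,\dots,\bar v_{4T})$. This is a uniformly distributed subspace of dimension $3T+1$, independent of $\gamma$. Thus $\|P_0\gamma\|^2/\|\gamma\|^2$ has the law of $\chi^2_{3T+1}/(\chi^2_{3T+1}+\chi^2_{T-1})$, with independent chi-squared variables.

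By normal and chi-squared tail bounds, the following hold except with probability $CTe^{-T/C}$:
$$\|\zeta\|^2\ge3T,\qquad|\mathbf 1'\zeta|\le T,\qquad\|P_0\gamma\|^2\ge\|\gamma\|^2/2,\qquad\tfrac12\le\|z_j\|\le3\ \ (j\le4T).$$
Since $\log N=o(T)$, they hold for all units with probability tending to one.

Write $\rho_*^2=\rho^2+1/T$. On this event,
$$\|\gamma\|^2\ge4T\rho^2-2\rho\sqrt T+3\ge2T\rho_*^2.$$
The vector $\bar b=P_0\gamma/\|P_0\gamma\|^2$, extended by zeros, therefore satisfies
$$Z\bar b=\bar g,\qquad\|\bar b\|\le\frac1{\rho_*\sqrt T},\qquad\sum_j\|z_j\||\bar b_j|\le\frac6{\rho_*}.$$

Let $\alpha=\sigma s\rho_*/(192\sqrt K)$ and $a_i=\alpha\bar b/\sqrt T$. Then (5) holds, and $L=\alpha\bar g\mathbf 1'$ has rank one and strength $\alpha^2/T$. This is at least the bound in the corollary for a suitable $c$, because $K\le5\log(Ns)$.

Under both distributions in Theorem 3, $\beta_{ij}=0$ whenever $a_{ij}=0$, by Lemma 1. Hence
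$$\|\beta_i\|\le\|a_i\|+\tfrac12\sigma\sqrt{sK/T}=o(1),$$
so Assumption A2 eventually holds. Finally, $\mathrm{TV}(Q_0,Q_1)\le3/N$, and every rule has worst-case error probability at least $(1-3/N)/2$. ∎

### A.6 Proof of Proposition 2

Let $b^2=\sigma^2\log m/(8T)$, so that $sb^2=o(1)$. Form $s$ disjoint groups of $n=\lfloor m/s\rfloor$ indices. Independently for each unit, let $S$ contain one uniformly drawn index from each group.

In the first model, $\beta_i$ equals $b$ on $S$ and zero elsewhere, and the error variance is $\sigma^2-sb^2$. In the second, $L=\rho sb\,g\mathbf 1'$, which has the stated strength.

Fix a unit. Put $w_t=(y_{it}-\rho sb\,g_t)/\sigma$, and let $v_t\in\mathbb R^m$ collect the idiosyncratic parts of the predictors at time $t$. In the second model, $w_t$ and $v_t$ are independent standard normal. In the first, given $S$, they are jointly normal with the same marginals and with covariance $u_S=\beta_i/\sigma$.

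By Mehler's formula, the likelihood ratio for one period is
$$\sum_k\|u_S\|^kH_k(w_t)\,H_k(u_S'v_t/\|u_S\|)/k!.$$
Under the second model, the expected product of the ratios for two sets $S$ and $\tilde S$ is therefore $\sum_k(u_S'u_{\tilde S})^k=(1-u_S'u_{\tilde S})^{-1}$. Since $0\le u_S'u_{\tilde S}\le1/2$ eventually, the chi-squared divergence for the whole panel satisfies
$$1+\chi^2\le\Big[E\exp\big(2Tb^2|S\cap\tilde S|/\sigma^2\big)\Big]^N\le\big(1+m^{1/4}/n\big)^{Ns}\le\exp\big(2Ns^2m^{-3/4}\big)\to1,$$
where $S$ and $\tilde S$ are independent. The result follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎
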